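# THE STABILITY CONDITION FOR LEARNING IN A LARGE LINEAR GAME

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when the rational expectations equilibrium of a stationary linear game can be learned in a time that does not grow with the number $N$ of players. Behavior is observed with limited precision. The reaction matrix is only known to be close to a normal matrix with eigenvalues in a given compact set $K$, which contains $0$ but not $1$. If $K$ does not separate $1$ from infinity in the complex plane, a simple extrapolation process converges at a rate independent of $N$. If it does, every learning process needs, in some environment, $N$ periods up to logarithmic factors to reach even a fixed accuracy. For slightly perturbed, randomly rotated games with a given eigenvalue distribution, the least loss attainable at each fixed date is found exactly in the limit of many players.

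## 1. Introduction

Adaptive learning typically leads to rational expectations only under a stability condition. In the linear models of Marcet and Sargent (1989), the map from beliefs to outcomes must have eigenvalues with real part below one. It matters whether such conditions describe the economy or merely the learning rule. In the first case they identify the economies in which rational expectations are a credible hypothesis. In the second, better rules would dispose of them.

Jordan (1990) gave strong support to the second view. In an $N$-player linear game he constructed processes that retune themselves until they converge, and they succeed in almost every environment. He left open the expected number of periods needed to reach a given accuracy. That question is decisive in a large economy, where a process that takes one period per participant is of no use. Two bodies of work bear on it.

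*Iterative methods:* The performance of linear iterations is governed by polynomial approximation on the spectrum (Eiermann and Niethammer (1983)). Azizian et al. (2020) apply this theory to games, and Domingo-Enrich et al. (2020) give its average-case form. Dereziński, Epperly and Meyer (2026) go beyond linear iterations. They show that any algorithm which sees an orthogonal matrix only through its products with chosen vectors needs $N/2$ products to solve a linear system. These bounds do not cover players in a game, each of whom knows a whole row of the matrix and may act on any function of it.

*Communication:* Conitzer and Sandholm (2004) and Hart and Mansour (2010) bound the speed of arbitrary learning processes in finite games by the communication that equilibrium requires. Vempala et al. (2019) bound the communication needed to solve linear systems exactly. Their results do not address approximate equilibrium in a well-conditioned linear game.

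The purpose of this paper is to show that, among nearly normal games, exactly one stability condition survives when all learning processes are admitted and speed is counted. The possible eigenvalues must not *enclose* the point $1$. When this condition holds, the learning time is independent of $N$. When it fails, and each player's behavior conveys $O(\log N)$ bits per period, the worst-case learning time is $N$ up to logarithmic factors. That is about the time needed to disclose the whole environment. The bound holds although equilibrium is unique and well conditioned, and although memory and computation are unlimited.

Section 2 describes the model. Section 3 gives the convergent process, which adapts a classical construction. Section 4 contains the main result, Theorem 4.1, that no process escapes the stability condition. Section 5 shows that, in large randomly rotated games, no process of moderate capacity improves on linear extrapolation at any fixed date. Section 6 lists open problems. Proofs are in the appendix.

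## 2. Equilibrium and Learning Processes

The game is that of Jordan (1990). Player $i$ chooses $s^i\in R$ and receives
$$-(s^i-a^i-b^is-\varepsilon^i)^2 ,$$
where $b^i$ is row $i$ of a real matrix $B$ with zero diagonal. The characteristics $(a^i,b^i)$ are private and fixed over time. The shocks $\varepsilon^i_t$ are independent standard normal variables. In period $t$ player $i$ selects $\sigma^i_t$, then sees $\varepsilon_t^i$ and plays $s^i_t=\sigma^i_t+\varepsilon^i_t$. The equilibrium is $\sigma^*=(I-B)^{-1}a$. The *loss*
$$\ell(\sigma)=|a+B\sigma-\sigma|^2/N \tag{2.1}$$
is the average expected gain available to a player from a unilateral best reply. Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the operator norm, $\|\cdot\|_F$ the Frobenius norm, and a prime denotes the transpose.

Let $K$ be a compact set of complex numbers, symmetric about the real axis, with $0\in K$ and $1\notin K$. Let $\mathcal E_N(K,\eta)$ be the set of environments $(a,B)$ such that $|a|^2\le N$ and $B$ is within $\eta$, in operator norm, of a complex normal matrix with eigenvalues in $K$. If $\eta<\operatorname{dist}(1,K)$, then $I-B$ and its inverse are bounded independently of $N$, so $\ell(\sigma)$ is comparable to $|\sigma-\sigma^*|^2/N$. We say that $K$ *encloses* $1$ if $1$ lies in a bounded component of the complement of $K$.

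**Learning Process:** In each period, player $i$ selects $\sigma^i_t$ and the distribution of a public signal $y^i_t$. Both are arbitrary measurable functions of $(a^i,b^i)$, a private random device, and the history $Y_{t-1}$ of all players' signals. The signals are then drawn independently. The process has *capacity* $k$ if each signal distribution has density at most $e^k$ with respect to a fixed probability measure $\rho^i$.

The process may depend on $N$, $K$ and $\eta$. A central forecaster is included, since every player can compute the forecast from the history. Some limit on capacity is unavoidable, because a single exact real number can encode a player's characteristics.

Messages with $e^k$ possible values have capacity $k$. The signal $y^i_t=s^i_t$ has capacity $\log(1+R)$ if $|\sigma^i_t|\le R$. We call a process *ordinary* if $y_t=s_t$ and $E|\sigma_t|^2\le N^{10}$ for all $t$ in the environments considered. Truncating each $\sigma^i_t$ at $\pm N^{10}$ gives such a process capacity $O(\log N)$, and alters its first $N$ periods with probability at most $N^{-9}$.

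## 3. A Convergent Extrapolation Process

Fix a real polynomial $p(z)=\sum_{j=0}^d p_jz^j$ with $p(1)=1$.

**Extrapolation:** Time is divided into cycles $n=0,1,\dots$. Cycle $n$ consists of $d$ phases of $2^n$ periods each. It begins with $z_0=x_n$, where $x_0=0$. During phase $j$, player $i$ sets $\sigma_t^i=z^i_{j-1}$. At the end of the phase he computes his best reply to the mean $\bar s$ of the strategies observed in it:
$$z^i_j=a^i+b^i\bar s. \tag{3.1}$$
The next cycle begins with
$$x^i_{n+1}=\textstyle\sum_{j=0}^d p_jz^i_j. \tag{3.2}$$

**Theorem 3.1:** Suppose that $K$ does not enclose $1$. Then there are $p$, $\eta>0$ and $\kappa$ such that, for every $N$ and every environment in $\mathcal E_N(K,\eta)$, Extrapolation satisfies $E\ell(\sigma_t)\le\kappa/t$ for all $t$, and $\sigma_t\to\sigma^*$ with probability one.

Apart from noise, a cycle multiplies the error by $p(B)$. Runge's theorem supplies a polynomial that is small on $K$ whenever some path joins $1$ to infinity without meeting $K$. The familiar requirement that $K$ lie to the left of $1$ is a special case. Another is that $K$ be real, however many eigenvalues exceed one.

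## 4. The Stability Condition

**Theorem 4.1:** Suppose that $K$ encloses $1$, and let $\eta>0$. There are $\delta,c>0$ such that the following holds for all large $N$. For every learning process of capacity $k\ge\log N$ there is an environment in $\mathcal E_N(K,\eta)$ in which, with probability at least $2/3$,
$$\ell(\sigma_t)\ge\delta\quad\text{for all } t\le \frac{cN}{k\log^7N}. \tag{4.1}$$

The theorem rests on the next lemma. A *Gaussian matrix* $G$ with $n$ rows has independent $N(0,1/n)$ entries, and $\Pi_V$ denotes orthogonal projection on $V$.

**Lemma 4.2:** There is an absolute constant $c_0>0$ such that the following holds for all large $n$. Let $U$ be uniform on the rotation group $SO(n)$, let $G$ be an independent $n\times n$ Gaussian matrix, and let $0<\gamma\le1$. Let $u$ be a fixed unit vector. Suppose that agent $i$ knows row $i$ of $U+\gamma G$, and that the $n$ agents signal for $T$ periods with capacity $k\ge\log n$, where
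$$kT\le c_0\gamma^2n/\log^7n.$$
Then every subspace $V$ of dimension at most $T$ determined by $Y_T$ satisfies $E|\Pi_VU'u|^2\le1/100$.

Thus the agents cannot even find a vector well correlated with the solution of $Ux=u$. A conformal map allows this problem to be embedded in a game whose eigenvalues are near any given set that encloses $1$.

The usual device of splitting the agents into two coalitions cannot prove the lemma. Two coalitions could multiply by the transposed matrix by exchanging $O(n)$ numbers, and would solve the problem in a bounded number of steps. Nor can the agents be treated separately, since their rows are strongly dependent.

The proof instead introduces an observer who is told a small random sample of the rows. The sample reveals the directions to which the population's signals are becoming sensitive, and the observer is then told how $U$ acts in those directions. An integration by parts on the rotation group shows that each new direction is almost orthogonal to the solution. The main work is to show that the small errors do not compound over nearly $n$ periods.

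To summarize, let $\tau_N(\delta)$ be the infimum over ordinary processes of the supremum over $\mathcal E_N(K,\eta)$ of the expected first date at which $\ell(\sigma_t)<\delta$.

**Corollary 4.3:** If $K$ does not enclose $1$, then for small $\eta$ there is a $\kappa$ with $\tau_N(\delta)\le\kappa/\delta$ for all $\delta\in(0,1)$ and all large $N$. If $K$ encloses $1$, then for every $\eta>0$ there are $\delta,c>0$ with $\tau_N(\delta)\ge cN/\log^8N$ for all large $N$.

The second bound is sharp up to the logarithms when $\eta<\operatorname{dist}(1,K)$. With capacity $O(\log N)$ each player can disclose one coefficient per period to accuracy $N^{-2}$, after which everyone can solve the game.

For example, let $K$ consist of $0$ and the circle $|z|=2$. For small $\eta$ the condition number of $I-B$ is below $4$, yet learning takes nearly $N$ periods. If any short arc around $-2$ is removed from the circle, and $\eta$ is small enough, the learning time is bounded.

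## 5. The Optimal Learning Curve

We now ask how small the loss can be at a given date. Let $A_N$ be real normal $N\times N$ matrices with trace zero and eigenvalues in $K$. Suppose that their empirical eigenvalue distributions converge to a measure $\mu$ with infinite support. Let $\gamma_N\to0$ with $\gamma_N\ge N^{-1/20}$.

**Random Environment:** Draw independently a standard normal vector $a$, a uniform $U\in SO(N)$, and an $N\times N$ Gaussian matrix $G$. Let $B$ be $UA_NU'+\gamma_NG$ with its diagonal replaced by zeros. The matrix $A_N$ is common knowledge.

Define
$$\lambda_T(\mu)=\min\Big\{\int|p|^2d\mu:\ p\text{ real},\ \deg p\le T,\ p(1)=1\Big\}. \tag{5.1}$$

**Theorem 5.1:** Fix $T\ge1$ and let $N\to\infty$ in the Random Environment.

(i) For any learning processes of capacity at most $N^{1/20}$, and any $\delta>0$, $\Pr\{\ell(\sigma_T)<\lambda_T(\mu)-\delta\}\to0$.

(ii) There are ordinary processes for which $E\ell(\sigma_T)\to\lambda_T(\mu)$.

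The number $\lambda_T(\mu)$ is the Christoffel function of $\mu$ at $1$. Minimizations of this kind are known to describe the best linear iteration (see Domingo-Enrich et al. (2020)), and part (ii) uses a single cycle of extrapolation. The new assertion is (i): knowing one's own reaction coefficients, and being free to signal any function of them, gains nothing.

If $\mu$ is uniform on a circle of radius $r\ne1$ about $0$, then
$$\lambda_T(\mu)=(1+r^{-2}+\dots+r^{-2T})^{-1}.$$
For $r=2$, no process removes more than a quarter of the loss incurred by setting $\sigma=0$.

## 6. Open Problems

*Logarithmic Factors:* No attempt has been made to minimize the power of $\log N$ in (4.1). The true bound may be of order $N/k$.

*Normality:* The lower bounds hold for any class of games containing the ones studied here. They do use a small perturbation, so exactly normal matrices are not covered. Far from normality, eigenvalues no longer control $\|p(B)\|$, and the right condition remains to be found.

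*Institutions:* Each player here has a separate signal of limited capacity. An institution that publicly summed privately submitted $N$-vectors could multiply by $B'$ and so evade Theorem 4.1. It would be interesting to know which market arrangements perform this service.

## Appendix

**Proof of Theorem 3.1:** By Runge's theorem, $1/(1-z)$ is a uniform limit on $K$ of polynomials $q$. Since $K$ is symmetric, they can be taken real. Hence some $p=1-(1-z)q$ has $|p|\le1/4$ on $K$. Choose $\eta<\operatorname{dist}(1,K)$ so small that $\|p(B)\|\le1/2$ throughout $\mathcal E_N(K,\eta)$. This choice does not depend on $N$.

In cycle $n$, (3.1) shows that $z_j-\sigma^*$ equals $B^j(x_n-\sigma^*)$ plus independent centered noise of mean square $O(N2^{-n})$. By (3.2), the numbers $e_n=E|x_n-\sigma^*|^2/N$ satisfy $e_{n+1}\le e_n/4+O(2^{-n})$. Since $e_0=O(1)$, we have $E|\sigma_t-\sigma^*|^2/N=O(2^{-n})=O(1/t)$ throughout cycle $n$. These bounds are summable over phases, which gives almost sure convergence. ∎

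**Preliminaries on Signals:** Both lower bounds have the following structure. There are $n$ agents and $T\le n$ periods, and $k\ge\log n$. Agent $i$ knows $a^i$ and the row $c^i+\gamma g^i$ of $C+\gamma G$, where the Gaussian matrix $G$ is independent of $(a,C)$. Rows are treated as column vectors.

After the private devices are integrated out, the density of the history is a product of signal densities $p^i_t\le e^k$, each depending on agent $i$'s data and on $Y_{t-1}$. Replace $p^i_t$ by $(1-n^{-3})p^i_t+n^{-3}$. This changes the joint law of environment and history by at most $1/n$ in total variation. After tripling $k$ we may therefore assume that $e^{-k}\le p^i_t\le e^k$.

Given $(a,C)$, the density of $Y_t$ is
$$\Lambda_t=\prod_i E_{g^i}\prod_{s\le t}p^i_s(y^i_s\mid a^i,c^i+\gamma g^i,Y_{s-1}).$$
This is a smooth positive function of $C$. It is the density of the true law with respect to the *reference law*, under which the signals are drawn from the $\rho^i$ independently of everything else.

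We also draw a *sample* of $m$ agents, uniformly with replacement and independently of everything else. Let $\mathcal F_t$ be generated by $a$, the rotation $U$ that defines $C$, the sample and $Y_t$. Let $\Gamma_t=E[G\mid\mathcal F_t]$. Given $\mathcal F_t$ the rows of $G$ are independent, and the row $\Gamma^i_t$ depends only on $(a^i,c^i,Y_t)$. With $\beta=4kT$,
$$\nabla_C\log\Lambda_t=(n/\gamma)\Gamma_t,\qquad n|\Gamma^i_t|^2\le\beta. \tag{A.1}$$
The identity comes from differentiating the Gaussian density. For the inequality, the posterior density of $g^i$ is at most $e^{2kT}$ times its prior density. With $v=\Gamma^i_t$, Jensen's inequality applied to $e^{nv\cdot g^i}$ then gives $e^{n|v|^2}\le e^{2kT}e^{n|v|^2/2}$. Bounding the score by the capacity in this way follows Barnes, Han and Özgür (2020).

Let $D_t=\Gamma_t-\Gamma_{t-1}$. Given $\mathcal F_{t-1}$, its rows $d^i_t$ are independent and centered, and $n|d^i_t|^2\le4\beta$. Put
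$$J^i_t=nE[d^i_t(d^i_t)'\mid\mathcal F_{t-1}],\qquad J_t=n^{-1}\textstyle\sum_iJ^i_t=E[D_t'D_t\mid\mathcal F_{t-1}].$$
Then $J^i_t$ depends only on $(a^i,c^i,Y_{t-1})$. Since $\Gamma^i_t$ is a martingale, (A.1) gives $\operatorname{tr}J^i_t\le\beta$. Let $\hat J_t$ be the average of $J^i_t$ over the sample. All choices of subspaces below are made by fixed measurable rules.

Two matrix inequalities will be used.

* (Tropp (2012), Theorem 1.1.) Consider $m$ independent positive semidefinite $n\times n$ matrices with mean $I$ and norm at most $r$. Their average has an eigenvalue below $1/2$ with probability at most $ne^{-m/(8r)}$.
* (Tropp (2011), Corollary 1.3.) Let an $n\times n$ matrix martingale start at zero and have increments $X_l$ of norm at most $b$. The probability that its norm reaches $z$, while both $\sum E[X_lX_l'\mid\text{past}]$ and $\sum E[X_l'X_l\mid\text{past}]$ have norm at most $v$, is at most $2n\exp(-z^2/(2v+2bz/3))$.

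**Proof of Lemma 4.2:** Here $C=U$ and $a$ plays no role. Put $x=U'u$ and $L=\log n$, and let
$$\theta=c_1\gamma^2L^{-5},\qquad R=51\beta L,\qquad m=\lceil100L(1+R/\theta)\rceil,$$
where $c_1$ is a small absolute constant. Then $T\le m$ and $m/n=O(c_0/c_1)$. We take $c_0$ so small relative to $c_1$ that $3m\le n/2$. Implied constants in this proof are absolute.

*Step 1: The sensitive directions.* Let $\Sigma^i_t$, $\Sigma_t$ and $\hat\Sigma_t$ be the sums over $s\le t$ of $J^i_s$, $J_s$ and $\hat J_s$. The trace of $\Sigma^i_t$ grows by at most $\beta$ in one period. By (A.1) and the martingale property, its expected total growth after any stopping time is also at most $\beta$. Markov's inequality at successive passage times gives $\Pr\{\operatorname{tr}\Sigma^i_T>3\beta j\}\le2^{-j}$. Hence $\max_i\operatorname{tr}\Sigma^i_T\le R$ except with probability $n^{-10}$.

On this event, condition on $(U,Y_T)$. Apply the first matrix inequality to the sampled values of
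$$(\Sigma_t+\theta I)^{-1/2}(\Sigma^i_t+\theta I)(\Sigma_t+\theta I)^{-1/2},$$
with $r=1+R/\theta$. Except with a further probability $n^{-10}$, we obtain $\Sigma_t\preceq2\hat\Sigma_t+\theta I$ for all $t\le T$. Call the outcome *good* if neither exception occurs.

We define increasing subspaces $Q_t$, and write $P_t$ for the projection on $Q_t^\perp$. Let $Q_0$ be the span of the sampled rows of $U$. For $1\le t\le T$, if $\operatorname{tr}\hat\Sigma_t\le R$, form $Q_t$ by adjoining to $Q_{t-1}$ the eigenvectors of $P_{t-1}\hat\Sigma_tP_{t-1}$ with eigenvalue above $\theta$. Otherwise let $Q_t=Q_{t-1}$. Finally let $Q_{T+1}=Q_T+V$.

The adjoined eigenvectors $w$ are orthonormal. All satisfy $w'\hat\Sigma_tw>\theta$ at the last date $t$ with $\operatorname{tr}\hat\Sigma_t\le R$, so there are at most $R/\theta$ of them. Thus $\dim Q_{T+1}\le3m$ always. For $t\ge1$, the subspace $Q_t$ is determined by the sample, the sampled rows and $Y_{t-1}$. For good outcomes,
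$$\|P_t\Sigma_tP_t\|\le3\theta\qquad(1\le t\le T). \tag{A.2}$$

Put $\Pi_0=I-P_0$, $\Pi_j=P_{j-1}-P_j$ for $1\le j\le T+1$, and $\Pi_{T+2}=P_{T+1}$. These are mutually orthogonal projections with sum $I$, and $P_t=\sum_{j>t}\Pi_j$.

We use the dyadic device of Rademacher and Menshov. For indices in $\{0,\dots,T+2\}$, each of the sets $\{(j,s):j<s\}$ and $\{(j,s):j\le s\}$ is a disjoint union of rectangles $\mathcal A_h\times\mathcal B_h$, with every index in at most $\nu=O(L)$ of the $\mathcal A_h$ and at most $\nu$ of the $\mathcal B_h$. For the first set take the left and right halves of the dyadic intervals. For the second add the diagonal points.

*Step 2: The remaining score is small.* Let $Z=\sum_{t\le T}D_tP_t$. We claim that
$$E\|Z\|^2=O(\theta L^3). \tag{A.3}$$
Use the rectangles for strict inequality. For a vector $v$ put $v_h=\sum_{j\in\mathcal B_h}\Pi_jv$, so that $P_tv=\sum_{h:\,t\in\mathcal A_h}v_h$. Since $P_tv_h=v_h$ for every date $t\in\mathcal A_h$, we can apply (A.2) at the last such date. For good outcomes this gives
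$$\sum_tv'P_tJ_tP_tv\le\nu\sum_h\sum_{t\in\mathcal A_h}v_h'J_tv_h\le3\theta\nu\sum_h|v_h|^2\le3\theta\nu^2|v|^2,$$
where $t$ ranges over $1,\dots,T$.

Reveal each period's signals one agent at a time. Then $Z$ is the final value of a martingale whose increments have one nonzero row and norm at most $2(\beta/n)^{1/2}\le2\theta^{1/2}$. For good outcomes, one of its two predictable variations has just been bounded by $3\theta\nu^2$. The other is diagonal, with entries at most $R/n\le\theta$. The second matrix inequality gives $\|Z\|^2=O(\theta L^3)$ except with probability $3n^{-10}$. Since always $\|Z\|^2\le4\beta T^2=O(n^3)$, and $\theta\ge1/n$, (A.3) follows.

*Step 3: Integration by parts.* Fix $0\le t\le T$. Condition on the sample, the sampled rows, $Y_t$, and the restriction of $U$ to $Q_t$. This fixes $Q_t$ and $Q_{t+1}$. Under the reference law, $U$ is then uniform on an orbit of right multiplication by the rotations of $Q_t^\perp$. Under the true law its density on that orbit is proportional to $\Lambda_t$.

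Let $w$ be a unit vector in the range of $\Pi_{t+1}$, and let $e$ run through an orthonormal basis of $Q_t^\perp$, which has dimension $n_t\ge n/2$. Let $\partial_e$ be the derivative along $U\exp(\zeta(we'-ew'))$ at $\zeta=0$. With $H_t=U'\Gamma_t$, we have
$$\partial_ex=(w\cdot x)e-(e\cdot x)w,\qquad\partial_e\log\Lambda_t=(n/\gamma)\,w'(H_t-H_t')e.$$
Consequently $\sum_e\partial_e[(w\cdot x)(e\cdot x)]=n_t(w\cdot x)^2-|P_tx|^2$. The integral of $\partial_e[(w\cdot x)(e\cdot x)\Lambda_t]$ over the orbit is zero. Summing over $e$, we obtain the conditional identity
$$n_tE(w\cdot x)^2=E|P_tx|^2-(n/\gamma)E\big[(w\cdot x)\,w'(H_t-H_t')P_tx\big].$$
Now sum over an orthonormal basis of vectors $w$, use $|P_tx|\le1$ and $2|\xi\xi'|/\gamma\le\xi^2/2+2\xi'^2/\gamma^2$ for real $\xi,\xi'$, and remove the conditioning:
$$E|\Pi_{t+1}x|^2\le\frac4nE\operatorname{rank}\Pi_{t+1}+\frac4{\gamma^2}E\big|\Pi_{t+1}(H_t-H_t')P_tx\big|^2. \tag{A.4}$$

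*Step 4: Summation over time.* Because the projections $P_t$ decrease,
$$\Gamma_t\Pi_{t+1}=Z\Pi_{t+1},\qquad\Gamma_tP_t=ZP_t-\sum_{s>t}D_sP_s.$$
Put $X=U'Z$. Let $\xi_s=U'D_sP_sx$ for $1\le s\le T$, and $\xi_s=0$ otherwise. With $j=t+1$,
$$\Pi_j(H_t-H_t')P_tx=\Pi_j\sum_{s\ge j}(X-X')\Pi_sx-\Pi_j\sum_{s\ge j}\xi_s. \tag{A.5}$$
For any vectors $z_s$, the rectangles for weak inequality and the orthogonality of the $\Pi_j$ give
$$\sum_j\Big|\Pi_j\sum_{s\ge j}z_s\Big|^2\le\nu\sum_h\Big|\sum_{s\in\mathcal B_h}z_s\Big|^2.$$
For $z_s=(X-X')\Pi_sx$, the right side is at most $4\nu^2\|Z\|^2$. The $\xi_s$ are martingale differences, because $U$ and $x$ are $\mathcal F_0$-measurable and $P_s$ is $\mathcal F_{s-1}$-measurable. So for $z_s=\xi_s$ the right side has expectation at most $\nu^2\sum_sE|\xi_s|^2=\nu^2E|Zx|^2$.

Hence the squared norms of (A.5) have total expectation at most $10\nu^2E\|Z\|^2$. Also, $|\Pi_0x|^2$ is the sum of $u_i^2$ over the distinct sampled agents, which has mean at most $m/n$. By (A.3) and (A.4),
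$$E|\Pi_Vx|^2\le\sum_{j=0}^{T+1}E|\Pi_jx|^2\le13m/n+O(\gamma^{-2}\theta L^5)=O(c_0/c_1)+O(c_1).$$
Choose $c_1$, and then $c_0$, to make this at most $1/200$. Undoing the modification of the signal densities adds at most $1/n$. ∎

**Proof of Theorem 4.1:** We may assume that $\eta<\operatorname{dist}(1,K)/2$.

*Step 1: A polynomial.* Let $\hat K$ be the union of $K$ and the bounded components of its complement. Let $W$ be the component of the interior of $\hat K$ that contains $1$. It is bounded, simply connected and symmetric, and its boundary lies in $K$. The Riemann map $f$ from the unit disc onto $W$ with $f(0)=1$ and positive derivative at $0$ has real Taylor coefficients, by uniqueness. Since $f$ is a homeomorphism onto $W$, the image of the circle $|z|=\alpha$ approaches the boundary of $W$ uniformly as $\alpha\uparrow1$. Truncating the series of $f(\alpha z)$ therefore yields a real polynomial
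$$\varphi(z)=1+\varphi_1z+\dots+\varphi_{d-1}z^{d-1}$$
that maps the unit circle to within $\eta/3$ of $K$.

*Step 2: The games.* For an $n\times n$ matrix $M$, define a $dn\times dn$ matrix by
$$S_M(x_1,\dots,x_d)=(Mx_d,x_1,\dots,x_{d-1}).$$
For $1\le j<d$, block $l$ of $S_M^jx$ is $x_{l-j}$ if $l>j$, and $Mx_{d+l-j}$ otherwise. Thus $\varphi(S_M)$ has unit diagonal, and row $i$ of each block depends only on row $i$ of $M$. Moreover,
$$\|\varphi(S_M)-\varphi(S_U)\|\le\|M-U\|\sum_j|\varphi_j|.$$
If $U$ is orthogonal, so is $S_U$. Then $\varphi(S_U)$ is normal, with eigenvalues within $\eta/3$ of $K$.

Let $\mathbf 1$ be the $r\times r$ matrix of ones, let $n=\lfloor N/(rd)\rfloor$, and let $M=U+\gamma G$ as in Lemma 4.2. Put
$$B=(r-1)^{-1}\big(\mathbf 1\otimes\varphi(S_M)-I\big),$$
bordered by zeros for the remaining players. This matrix has zero diagonal. It differs from $r^{-1}\mathbf 1\otimes\varphi(S_M)$ by at most $(\|\varphi(S_M)\|+1)/(r-1)$. Let $a^i=1$ in the first block of each of the $r$ copies, and $a^i=0$ elsewhere.

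Since $r^{-1}\mathbf 1$ is a projection and $0\in K$, we can fix $r$ and $\gamma\le1/10$, independently of $N$, so that $(a,B)\in\mathcal E_N(K,\eta)$ whenever $\|G\|\le3$. This event has probability tending to one.

Let a bar denote the average over the $r$ copies. The average of $a+B\sigma-\sigma$ is $\bar a+\frac r{r-1}(\varphi(S_M)-I)\bar\sigma$. Its first block is $\sqrt n\,u+Mv(\sigma)$, where
$$u=n^{-1/2}(1,\dots,1)',\qquad v(\sigma)=\frac r{r-1}\sum_{j\ge1}\varphi_j\bar\sigma_{d+1-j}.$$
By convexity,
$$N\ell(\sigma)\ge r\,|\sqrt n\,u+Mv(\sigma)|^2. \tag{A.6}$$

*Step 3: The reduction.* Given a learning process, append to each signal the point $\tilde\sigma^i_t$ nearest to $\sigma^i_t$ among the multiples of $1/N$ in $[-N,N]$. Let agent $i$ act for the $rd$ players associated with row $i$ of $M$, and let agent 1 also act for the remaining players. The agents have capacity $O(k)$. For small $c$, Lemma 4.2 applies with $T=\lfloor cN/(k\log^7N)\rfloor$ and $V=\operatorname{span}\{v(\tilde\sigma_t):t\le T\}$.

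By Markov's inequality, for large $N$ the probability is at least $2/3$ that both $|\Pi_VU'u|\le1/5$ and $\|G\|\le3$. In that case every $v\in V$ satisfies $|u\cdot Mv|\le|v|/2$ and $|Mv|\ge7|v|/10$. Hence $|\sqrt n\,u+Mv|^2\ge24n/49$. By (A.6), $\ell(\tilde\sigma_t)\ge1/(4d)$ for all $t\le T$.

If $\ell(\sigma_t)<1$, then $|\sigma_t|=O(\sqrt N)$, and rounding changes the loss by $O(1/N)$. So on the same event $\ell(\sigma_t)\ge\delta=1/(5d)$ for all $t\le T$. Thus with probability at least $2/3$ the random environment lies in $\mathcal E_N(K,\eta)$ and (4.1) holds. Some environment in that set therefore gives (4.1) probability at least $2/3$. ∎

**Proof of Corollary 4.3:** The lower bound follows from Theorem 4.1 and the truncation described in Section 2. For the upper bound, Extrapolation is ordinary for large $N$. Its errors are Gaussian, so $E\ell(x_n)^2\le3(E\ell(x_n))^2=O(4^{-n})$. The expected first date with loss below $\delta$ is therefore at most
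$$1+\sum_nd\,2^n\min\{1,O(4^{-n}\delta^{-2})\}=O(1/\delta).\qquad∎$$

The proof of Theorem 5.1 needs an operator-norm version of the gradient estimate of Bakry and Émery (1985). For a skew matrix $\Omega$, let $\partial_\Omega h(R)$ be the derivative of $h(e^{\zeta\Omega}R)$ at $\zeta=0$. Let $\nabla h$ be the skew matrix with $\partial_\Omega h=\operatorname{tr}(\Omega'\nabla h)$ for all such $\Omega$.

**Lemma A.1:** Let $n\ge3$, let $h$ be a smooth probability density on $SO(n)$, and let $\psi$ be 1-Lipschitz for the operator norm. Then, integrating with respect to the uniform law,
$$\Big|\int\psi h-\int\psi\Big|\le\frac4{n-2}\int\|\nabla h\|.$$

**Proof:** By convolution we may assume that $\psi$ is smooth. Let $E_\alpha$ run through the orthonormal basis $(e_ie_j'-e_je_i')/\sqrt2$, $i<j$, of the skew matrices. Write $\partial_\alpha$ for $\partial_{E_\alpha}$ and put $\Delta=\sum\partial_\alpha^2$. Direct calculation gives
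$$[\partial_\Omega,\partial_\Theta]=-\partial_{[\Omega,\Theta]},\qquad\sum_\alpha[E_\alpha,[E_\alpha,\Omega]]=-(n-2)\Omega,$$
and $\Delta$ commutes with every $\partial_\Omega$.

Let $\psi_t=e^{t\Delta}\psi$ and $w(t,R,\Omega)=\partial_\Omega\psi_t(R)$. Let $\delta_\alpha$ be the derivative in the variable $\Omega$ in the direction $[E_\alpha,\Omega]$. The map $\Theta\mapsto[\Theta,\Omega]$ is skew, so
$$\sum_\alpha\partial_\alpha\delta_\alpha w=\tfrac12\sum_\alpha[\partial_\alpha,\partial_{[E_\alpha,\Omega]}]\psi_t=\tfrac{n-2}2w,\qquad\sum_\alpha\delta_\alpha^2w=-(n-2)w.$$
Therefore
$$\partial w/\partial t=\Delta w=\sum_\alpha(\partial_\alpha+\tfrac12\delta_\alpha)^2w-\tfrac{n-2}4w.$$
These vector fields are tangent to the product of $SO(n)$ with a conjugacy class of $\Omega$. This is a compact manifold on which $\|\Omega\|$ is constant. The maximum principle gives $|w|\le e^{-(n-2)t/4}\|\Omega\|$. Finally, integration by parts gives
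$$\int\psi h-\int\psi=-\int_0^\infty\!\!\int h\,\Delta\psi_t\,dR\,dt=\int_0^\infty\!\!\int w(t,R,\nabla h(R))\,dR\,dt.\qquad∎$$

**Proof of Theorem 5.1:** Write $A=A_N$, $\gamma=\gamma_N$ and $C=UAU'$. Implied constants may depend on $T$, $K$ and $\mu$. Since $\operatorname{tr}A=0$, each diagonal entry of $C$ has fourth moment $O(N^{-2})$. So $\|B-C\|\to0$ in probability, and all its moments are bounded.

By normality, $\|q(A)\|_F^2/N\to\int|q|^2d\mu$ for each polynomial $q$. The limit is a positive definite form, because $\mu$ has infinite support. Hence the minimum of $\|p(A)\|_F^2/N$ over the polynomials in (5.1) tends to $\lambda_T(\mu)$. For the same reason, the polynomials in $A$ of degree at most $T+1$ have, for large $N$, a basis $F_0,\dots,F_{T+1}$ that is orthonormal for the inner product $N^{-1}\operatorname{tr}(F'\tilde F)$ and has $\|F_j\|=O(1)$.

For (ii), let $p$ attain (5.1). Put $z_1=a$. For $t<T$ let $\sigma_t=Nz_t$ and $z_{t+1}=a+Bs_t/N$. Let $\sigma_T=\sum_{j\ge1}p_jz_j$. Then $a+B\sigma_T-\sigma_T$ equals $p(B)a$ plus noise of mean square $O(1/N)$. So $E\ell(\sigma_T)\to\lambda_T(\mu)$.

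For (i), give each player his full row of $C+\gamma G$, and append the rounded $\sigma_T$ to the last signal as before. If $\ell(\sigma_T)\le1$, then $|\sigma_T|=O(\sqrt N)$ outside an event of vanishing probability. Rounding, and replacing $B$ by $C$, then change the loss by $o(1)$. Since $\lambda_T(\mu)\le1$, it suffices to show that every vector $x$ determined by $Y_T$ satisfies
$$|N^{-1/2}a-(I-C)x|^2\ge\lambda_T(\mu)-o(1)\quad\text{in probability}. \tag{A.7}$$
Use the Preliminaries with $n=N$ and $m=\lceil N^{2/5}\rceil$.

*Step 1: The sensitive directions.* Let $V_t$ be spanned by $m$ leading eigenvectors of $\hat J_t$, and let $P$ be the projection on $V_t^\perp$. Then $\|P\hat J_tP\|_F^2\le\beta^2/m$ and $E\|\hat J_t-J_t\|_F^2\le\beta^2/m$. Since $P$ is $\mathcal F_{t-1}$-measurable and the rows of $D_t$ are conditionally independent,
$$E\|D_tP\|^4\le E\|PD_t'D_tP\|_F^2\le E\|PJ_tP\|_F^2+\sum_iE|d^i_t|^4\le20\beta^2/m.$$
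So for any random subspace $Q$ containing $V_1,\dots,V_t$,
$$E\|\Gamma_t\Pi_{Q^\perp}\|=O(k^{1/2}m^{-1/4})=o(\gamma). \tag{A.8}$$

*Step 2: An observer.* The observer may ask for the values of $U$ and $U'$ at vectors of his choice. Initially he knows the sample and the sampled $a^i$. For each sampled $i$ he asks for $U'e_i$ and then for $UA'U'e_i=c^i$. He thus knows $U'$ on the span $S_0$ of these $e_i$ and $c^i$, and can compute $V_t$ from $Y_{t-1}$.

At each stage $t=1,\dots,T+1$, he chooses a matrix $W_t$ with $m+1$ orthonormal columns orthogonal to $S_{t-1}$. He does this so that $Q_t=S_{t-1}+\operatorname{range}W_t$ contains $V_t$ if $t\le T$, and contains $x$ if $t=T+1$. He asks for $Z_t=U'W_t$. If $t\le T$, he also asks for $U$ on $AU'Q_t$, so that he knows $U'$ on $S_t=Q_t+CQ_t$. He then sees $y_t$. All these subspaces have dimension $O(m)$.

At the end of stage 1 he is told $a$. As the first column $w$ of $W_2$ he takes the normalized component of $a$ orthogonal to $S_1$. The subspace $S_1$ depends on $a$ only through the sampled coordinates. Hence $E|\Pi_{S_1}a|^2=O(m)$, and $|w-N^{-1/2}a|\to0$ in probability.

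*Step 3: The answers are nearly Gaussian.* Condition on the observer's information after stage $t$, where $0\le t\le T$. Each question is determined by earlier information. So under the reference law, $U$ is uniform on an orbit of left multiplication by the rotations of $S_t^\perp$. Under the true law its density on the orbit is proportional to $\Lambda_t$, where $\Lambda_0=1$.

These rotations conjugate $C$. By (A.1), for $t\ge1$ the gradient of $\log\Lambda_t$ on the orbit is the skew part of
$$(N/\gamma)\,P(\Gamma_tC'-C'\Gamma_t)P,\qquad P=\Pi_{S_t^\perp}.$$
Both $P$ and $C'P$ have range in $Q_t^\perp$, because $S_t$ contains $Q_t$ and $CQ_t$. By (A.8), the gradient has expected norm $o(N)$. Lemma A.1 now shows that replacing the true conditional law by the uniform one changes the expectation of any $O(1)$-Lipschitz function of $Z_{t+1}$ by $o(1)$. The function may depend on the observer's information after stage $t$.

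Under the uniform law, $Z_{t+1}$ is a uniform orthonormal frame in $(U'S_t)^\perp$. Such a frame is obtained by projecting an independent $N\times(m+1)$ Gaussian matrix $\Xi$ on that subspace and taking the polar factor. Its expected operator distance from $\Xi$ is $O(m/\sqrt N)=o(1)$. So $Z_{t+1}$ may be replaced by $\Xi$ in any such expectation, with error $o(1)$.

*Step 4: Reduction to polynomials.* This step is in the spirit of the reduction of adaptive queries to block Krylov methods by Chewi et al. (2024). Let $\Pi$ be the projection on the orthogonal complement of $\sum_{j\le T+1}A^jU'S_0$. It is known to the observer initially, and its kernel has dimension $O(m)$. Let $X$ be formed by placing the matrices $\Pi F_jZ_t$ side by side, for $0\le j\le T+1$ and $1\le t\le T+1$. Let $\varsigma$ be its least singular value.

The function $\max\{1-\varsigma,0\}$ is $O(1)$-Lipschitz in each $Z_t$. By Step 3 we may replace $Z_{T+1},\dots,Z_1$, in that order, by independent Gaussian matrices, changing its expectation by $o(1)$. After the replacement, each of the $O(m^2)$ entries of $X'X-I$ has mean $O(m/N)$ and variance $O(1/N)$. So $E\|X'X-I\|_F^2\to0$. Therefore $\varsigma\ge1-o(1)$ in probability for the true $Z_t$ as well.

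By construction,
$$x\in\sum_{j\le T}C^jS_0+\sum_{t=1}^{T+1}\ \sum_{j\le T+1-t}C^j\operatorname{range}W_t.$$
In such an expansion, the column $w$ of $W_2$ is multiplied by a polynomial $q(C)$ of degree at most $T-1$. It follows that $\Pi U'(w-(I-C)x)=X\alpha$ for some vector $\alpha$. The coordinates of $\alpha$ belonging to $w$ are those of $p(A)$ in the basis $F_j$, where $p=1-(1-z)q$. Since $\deg p\le T$ and $p(1)=1$,
$$|w-(I-C)x|^2\ge\varsigma^2\|p(A)\|_F^2/N\ge\lambda_T(\mu)-o(1)$$
in probability. Together with Step 2, this proves (A.7). ∎
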